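\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\train}{{\mathrm{train}}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\len}{\operatorname{len}}

\title{One Training Scale Certifies All Scales:\\ A Sharp Threshold in the Number of Abstract States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement Learning (RL) agents are often trained on small tasks and then used on much larger ones.
Here, we prove that in procedurally generated navigation tasks, performance at one training scale guarantees success at every scale once the training error falls below a threshold that is inversely proportional to the number $k$ of abstract states.
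We consider infinite, partially observable lattices with random terrain, in which recovery from a mistake is possible but may be very unlikely.
First, we use spanning forests to bound how often an agent returns to a place.
Then, we show that an agent below the threshold reaches the goal from every start state in time polynomial in the distance.
Under a stricter threshold, again proportional to $1/k$, its expected time is linear, and its test cost per unit distance is bounded by its training cost times a factor that is linear in $k$ and independent of the test scale.
The arrival guarantee extends to random mazes with impassable walls.
Lastly, we construct an agent with training error at most $1/k$ whose success probability decays exponentially with the distance.
With the other parameters fixed, the critical training error is therefore $\Theta(1/k)$.
\end{abstract}

\section{Introduction}

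A person who has learned to cross a field of rough ground can usually be trusted to cross a hundred miles of it.
They will meet worse ground than any they practised on, and they will make mistakes, but they will recover.
Here, we ask when the same trust can be placed in a Reinforcement Learning (RL) agent that has only been tried close to its goal.

\citet{mustakim2026} propose that the answer depends on the size of the agent's abstract state space.
In their warm--cold lattice, an agent searches an infinite grid and is told only whether each step brought it closer to the goal.
It is trained near the goal and tested far away.
They bound the test loss by an approximation error plus the discrepancy between the abstract training and test tasks, and they suggest that a small, finite abstraction is necessary for generalization.
The discrepancy term, however, depends on the test task.
Their analysis leaves open whether anything measured during training guarantees success at all larger scales, and what role the number of abstract states plays in such a guarantee.

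We answer both questions for warm--cold lattices with arbitrary independently generated terrain, a model of the procedural generation used in RL benchmarks \citep{cobbe2020}.
There are two difficulties.
First, terrain that defeats the agent may be rare in training, but it is certain to occur in a large world, in patches of every size.
Such a patch stays where it is, so an agent that is pushed back will run into it again.
Second, over a long journey the agent's abstract state can become correlated with the terrain around it in ways that short trials rarely produce.

Our training measurement is a single number $\delta$.
It records how often a start near the goal, in a random abstract state, leaves the agent unable to make reliable progress in $T$ steps.
Suppose that progress always has probability at least $e^{-K}$.
Our main result (Theorem~\ref{thm:main}) shows that an agent with $k$ abstract states in a $d$-dimensional world reaches the goal from \emph{every} start state provided that
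\begin{equation}
\delta\le \frac{c}{k\,T^dK^{2d}}. \label{eq:intro}
\end{equation}
The test scale does not appear in this condition, and the recovery probability enters only through its logarithm.
Theorem~\ref{thm:sharp} shows that the guarantee can fail with $\delta\le 1/k$, even when $T$ and $K$ are constants.

Section~\ref{sec:background} defines the setting.
Section~\ref{sec:forest} presents our main tool, a bound on repeated visits that holds in every fixed terrain.
Section~\ref{sec:main} gives the generalization theorem and extends it to mazes, and Section~\ref{sec:sharp} shows that its dependence on $k$ is optimal.
Section~\ref{sec:discussion} relates these results to earlier work.
Proofs are in the appendix.

\section{Background}
\label{sec:background}

\paragraph{Random warm--cold worlds.}
Each site $x\in\Z^d$ carries a \emph{tile} $\omega_x$.
The tiles are independent and identically distributed, and together they form the \emph{terrain} $\omega$, which is fixed during an episode.
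The goal is the origin.
We write $|x|$ for the $L_1$ norm and $\tau$ for the time at which the goal is reached and the episode ends.

When the agent acts at $x$, it either stays or moves to a neighbouring site, and it receives an observation.
The joint law of the move and the observation may depend in any way on the action, the signs of the coordinates of $x$, and the tiles $(\omega_{x+z})_{\|z\|_\infty\le T}$.
Here $T\ge1$ is an integer that will also be the length of a training trial.
This is a Partially Observable Markov Decision Process (POMDP) with latent state $(x,\omega)$.
Warm--cold feedback is a function of the signs and the move, so the lattice of \citet{mustakim2026} is the case with one kind of tile.
Further tiles can create wind, mud, landmarks, or misleading feedback.

\paragraph{Agents.}
An agent has an abstract state space $\mathcal S^\phi$ of size $k$.
It samples an action given its abstract state $q$ and then updates $q$, possibly at random, from the action and the observation.
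The abstraction $\phi$ of the history is thus computed recursively, as a history suffix is.
Some restriction of this kind is needed for $k$ to measure memory: any deterministic policy factors through the abstraction that maps a history to its next action.

\paragraph{Training trials.}
Fix a target speed $v\in(0,1]$ and divide an episode into \emph{rounds} of $T$ steps.
A round \emph{passes} if it reaches the goal or reduces the distance to the goal by at least $vT$.
For example, a round with at most $(1-v)T/2$ steps that fail to approach the goal passes.
Let $f_\omega(x,q)$ be the probability that a round started from $(x,q)$ in terrain $\omega$ does not pass, with $f_\omega(0,q)=0$.

A \emph{trial} is one round in a fresh terrain, with $x$ uniform on $\{-2T,\dots,2T\}^d$ and $q$ uniform on $\mathcal S^\phi$, independently.
We write $\E_\train$ and $\Pr_\train$ for this distribution of $(\omega,x,q)$.
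The \emph{failure rate} $\ell$ and the \emph{training error} $\delta$ are
\[
\ell=\E_\train[f],\qquad \delta=\Pr\nolimits_\train(f>\beta),
\]
where $\beta=\beta(d,v)>0$ is the constant in \eqref{eq:constants}.
Because $\delta\le\ell/\beta$, a bound on $\delta$ can be established by counting failed trials.
We state results for $\delta$ because it ignores failures caused by sufficiently rare exploration.

A function $g_\omega(x,q)\ge0$ is a \emph{local cost} if it is determined by $q$, the tiles $(\omega_{x+z})_{\|z\|_\infty\le2T}$, and the coordinates of $x$ clipped to $[-T-1,T+1]$.
These data determine the law of a round.
Hence $f$ is a local cost, as is the expected number of cold steps or collisions in a round.

\begin{assumption}[Recoverability]
\label{asm:recover}
There is a $K\ge1$ such that $f_\omega(x,q)\le1-e^{-K}$ for all $\omega$, $x$, and $q$.
\end{assumption}

If exploration or slipping gives every unit move probability at least $\kappa$, the assumption holds with $K=1+T\log(1/\kappa)$.
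Nothing is assumed about how the abstract state is updated.
We measure test performance by time and undiscounted cost, since the discounted reward for a distant goal is close to zero under every policy.

\section{Results}

\subsection{Bounding repeated visits with spanning forests}
\label{sec:forest}

We use the constants
\begin{equation}
b=\Big\lceil\frac{vT}{4d}\Big\rceil,\qquad r=\Big\lceil\frac{17d^2}{v}\Big\rceil,\qquad \Delta=(2r+1)^d,\qquad \beta=\tfrac12(16\Delta^2)^{-(r+2)}.
\label{eq:constants}
\end{equation}
Only $b$ depends on $T$.
Divide the lattice into \emph{blocks} $B_y=by+\{0,\dots,b-1\}^d$, and identify $B_y$ with its index $y\in\Z^d$.
Its \emph{level} is $|y|$.
Two blocks are \emph{near} each other if $|y-y'|\le r$, and a set of blocks is \emph{connected} if it is connected under this relation.

Each block will be labelled \emph{sound} or \emph{faulty}.
Except in the analysis of mazes, $y$ is faulty when $f_\omega(x,q)>\beta$ for some $x\in B_y$ and some $q$.
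The following definition describes what an agent must be able to do in each kind of block.

\begin{definition}[Escape structure]
\label{def:escape}
Fix a terrain and a set of \emph{accessible} non-goal sites that the agent can leave only by reaching the goal.
An escape structure partitions the blocks into finite connected \emph{cells}, each of which is a single sound block or consists of faulty blocks.
A cell $D$ has $|D|$ blocks and level $h(D)=\min_{y\in D}|y|$.

For each accessible site in $D$ and each abstract state, there is a stopping rule, called a \emph{stage}, that runs for at least one round.
All its rounds start and end in blocks near a block of $D$.
The stage \emph{descends} if it ends at the goal or in a block of level less than $h(D)$.
We require that
\begin{enumerate}
\item a stage from a sound cell lasts one round and descends with probability at least $1-\beta$;
\item a stage from a faulty cell lasts at most $K|D|$ rounds and descends with probability at least $e^{-K|D|}$.
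\end{enumerate}
\end{definition}

Under Assumption~\ref{asm:recover}, single blocks and single rounds form an escape structure.
Larger cells are needed only for mazes.
Let $j(U)$ be the number of faulty blocks in $U$, and define the \emph{trap strength} at a block $z$ by
\begin{equation}
W_z=\sup_{U\ni z}\ \lambda^{j(U)}\,2^{-|U|},\qquad \lambda=\frac{e^{2K}}{2\beta},
\label{eq:W}
\end{equation}
where $U$ ranges over finite connected sets of blocks.

\begin{lemma}[Repeated visits]
\label{lem:forest}
Fix a terrain with an escape structure.
Start the agent in any abstract state at an accessible site of block $z$.
For every block $y$ with $|y|\ge|z|$, the expected number of rounds that start in $y$ is at most
\[
\beta^{-1}\,W_z\,2^{-|y-z|/r}.
\]
\end{lemma}

With $y=z$, the lemma bounds how long a trap can hold the agent.
For distant $y$, it shows that a long retreat is exponentially unlikely, however many attempts the agent makes.
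Faulty blocks can do serious harm only when many of them lie close together.

The proof (Appendix~\ref{app:forest}) lets an adversary choose the abstract state before every stage, which removes the agent's memory from the problem.
The expected number of visits is then a ratio of two sums over spanning forests.
We compare the sums by repairing each forest in the numerator, and we show that a large repair is heavily penalized unless it involves many faulty blocks.

\subsection{Generalization from one scale to every scale}
\label{sec:main}

Let $(X_t,Q_t)$ be the position and abstract state at the start of round $t$.
Sums over $t$ run over the rounds of the episode, and $\E$ averages over the terrain and the episode.

\begin{theorem}[Generalization to all scales]
\label{thm:main}
There is a constant $C=C(d,v)$ with the following property.
Let $s\in(0,1]$ and $M=Cs^{-d}e^{CsK}$.
Suppose that an agent with $k$ abstract states satisfies Assumption~\ref{asm:recover} and
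\begin{equation}
\delta\le\frac{1}{M^2\,k\,T^d}. \label{eq:threshold}
\end{equation}
Then, from every start site at any distance $L$ from the goal, in every initial abstract state, and for every local cost $g$,
\begin{align}
\E\big[(\tau/T)^s\big]&\le M\,(1+L/T), \label{eq:time}\\
\E\Big[\Big(\sum_t g_\omega(X_t,Q_t)\Big)^{s}\Big]&\le M\,k\,T^d\;\E_\train[g^s]\;(1+L/T). \label{eq:cost}
\end{align}
\end{theorem}

Two values of $s$ are of particular interest.
For $s=1/K$ we have $M=O(K^d)$, and \eqref{eq:threshold} becomes \eqref{eq:intro}.
The agent then reaches the goal with probability one under every distribution of test start sites.
With probability at least $1-\zeta$, it needs at most $T\,(M(1+L/T)/\zeta)^K$ steps.

For $s=1$, the threshold is stricter in $K$ but unchanged in $k$, and the expected time is linear in $L$.
Inequality~\eqref{eq:cost} then transfers every local cost from training to testing, at a price per unit distance that does not depend on the test scale.
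No train--test discrepancy remains on the right-hand side.
Applying \eqref{eq:cost} to the failure probability shows that the speed transfers as well.

\begin{corollary}[Speed]
\label{cor:speed}
Under the hypotheses of Theorem~\ref{thm:main} with $s=1$, for every $0\le\eta<v/2$,
\[
\E[\tau]\le\frac{L+T}{v-2\eta}\Big(1+2MkT^d\,\E_\train\big[(f-\eta)_+\big]\Big).
\]
\end{corollary}

The theorem allows faulty terrain of positive density, so the agent may fail an unbounded number of rounds on its way.
This is why a finite amount of training data can cover infinitely many scales.

\begin{corollary}[Learning from finitely many trials]
\label{cor:learn}
Let $\Pi$ be a finite class of $k$-state agents that satisfy Assumption~\ref{asm:recover}, and let $\ell_*=\beta/(M^2kT^d)$.
Draw $n\ge8\log(|\Pi|/\zeta)/\ell_*$ independent trials, each with its own random seed.
With probability at least $1-\zeta$, every agent in $\Pi$ that fails at most $n\ell_*/2$ of them satisfies \eqref{eq:time} and \eqref{eq:cost} for all $L$.
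\end{corollary}

For $\varepsilon$-greedy agents with deterministic action and update tables, $\log|\Pi|=O(k\log k)$ when the action and observation sets are fixed.
Thus $O(k^2\log k)$ trials suffice when the other parameters are fixed, whichever algorithm selects the agent.

\subsubsection{Random mazes}
\label{sec:maze}

A maze with impassable walls contains arbitrarily deep dead ends, so Assumption~\ref{asm:recover} can fail in it.
Let $d\ge2$, and let each lattice edge be open independently with probability $\varrho$, for any $\varrho$ above the critical probability of bond percolation.
The tile at $x$ records the edges from $x$ in the positive directions, along with any other data.
The agent moves only along open edges.
We assume that staying in place and crossing any given open edge at its position each have probability at least $\kappa\in(0,1/3]$.

Call a site \emph{free} if an open path joins it to a site at $L_\infty$ distance $T$.
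We do not charge the agent for trials in which the start or the goal is visibly walled in.
Set $\bar f_\omega(x,q)=0$ if $x$ is not free, or if $\|x\|_\infty\le T$ and the goal is not free, and set $\bar f=f$ otherwise.
This is a local cost.
Let $\bar\delta=\Pr_\train(\bar f>\beta)$.

\begin{theorem}[Generalization in random mazes]
\label{thm:maze}
There are constants $c,C>0$ depending on $(d,v)$ and a $T_0$ depending on $(d,v,\varrho,\kappa)$ such that the following holds.
Let $T\ge T_0$ and $K=(16T)^d\log(1/\kappa)$.
If a $k$-state agent has $\bar\delta\le c/(kT^dK^d)$, then it almost surely reaches the goal from every site that is joined to the goal by an open path.
Moreover, for every start at distance $L$ and every initial abstract state,
\[
\E\big[(\tau/T)^{1/K}\,;\,\mathcal E\big]\le C\,(K+L/T)^d,
\]
where $\mathcal E$ is the event that the start and the goal lie in the same infinite open cluster.
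\end{theorem}

\subsection{The number of abstract states sets the threshold}
\label{sec:sharp}

The factor $k$ enters Theorem~\ref{thm:main} through a union bound.
The next result shows that it is nevertheless the true dependence.

\begin{theorem}[Sharpness in the number of abstract states]
\label{thm:sharp}
Let $d\ge1$, $v<1$, $T\ge(4d+2)/(1-v)$, and $0<\varepsilon\le\beta/T$.
For every $k>4d$ there are a random warm--cold world with deterministic moves and a $k$-state agent with a deterministic abstraction such that
\begin{enumerate}
\item Assumption~\ref{asm:recover} holds with $K=T\log(2d/\varepsilon)$;
\item $\delta\le1/k$ and $\ell\le1/k+T\varepsilon$;
\item from $(L,0,\dots,0)$ and its initial abstract state, the agent reaches the goal with probability at most $2(1-\varepsilon)^{\lfloor L/2\rfloor}$.
\end{enumerate}
\end{theorem}

Here $T$ and $K$ need not depend on $k$.
For these parameters, Theorems~\ref{thm:main} and~\ref{thm:sharp} place the critical training error between $c/k$ and $1/k$.
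In particular, no positive bound on the training error guarantees generalization for abstractions of unrestricted size.

The agent has one mode in which it approaches the goal and another in which it runs away.
It remains in the second mode for as long as it correctly remembers the colour of the tile beneath it.
A trial supplies the right colour with probability $1/k$, whereas an agent that walked onto the tile always knows it.
Trials start in every abstract state equally often, but the transitions between abstract states differ between training and testing.
In the terminology of \citet{mustakim2026}, this is a Type~4 error.
The construction also shows that validating a single agent can require $\Omega(k)$ trials, and that the factor $k$ in \eqref{eq:cost} is necessary (Appendix~\ref{app:sharp}).

The trade-off between $s$ and $K$ in \eqref{eq:threshold} is also unavoidable, up to the constant in the exponent.

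\begin{proposition}[Sharpness in the recovery probability]
\label{prop:K}
Let $d=T=v=k=1$, $K\ge2$, and $s\in(0,1]$ with $sK\ge1$.
There is a world satisfying Assumption~\ref{asm:recover} in which $\delta\le2e^{-sK}$ and $\E[\tau^s]=\infty$ from distance one.
\end{proposition}

\subsubsection{History suffixes}

In general, trials must vary the initial abstract state.
The agent of Theorem~\ref{thm:sharp} passes with probability at least $1-T\varepsilon$ whenever it starts in its usual one.
For the suffix abstractions in the experiments of \citet{mustakim2026}, ordinary starts are enough.

\begin{corollary}[Suffix abstractions]
\label{cor:suffix}
Suppose that the abstract state consists of the last $m$ action-observation pairs and that every action has probability at least $\kappa$.
Let $\ell_\emptyset$ be the failure rate of trials that start from the empty history.
Under Assumption~\ref{asm:recover}, the bound \eqref{eq:time} holds whenever $\ell_\emptyset\le\beta\kappa^m/(M^2T^d)$.
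\end{corollary}

\section{Discussion}
\label{sec:discussion}

Our results give a precise form to the thesis of \citet{mustakim2026}.
Their dependence on the number of abstract states comes from states that are missed during training, under a Dirichlet prior on visitation frequencies, and their Type~4 error is left as an additive term.
Theorems~\ref{thm:main} and~\ref{thm:sharp} identify a second role for the size of the abstraction.
It limits how strongly an agent's memory can be correlated with its surroundings, and this controls the shift from training to testing at all scales at once.

Finite certificates for unbounded scale are known when exact correctness is required.
Examples are plans for one-dimensional problems \citep{hu2010} and the identification of finite automata \citep{chen2025}.
For richer classes, including context-free grammars and general grid agents, no computable testing length suffices \citep{chen2025,papazov2026}.
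When errors are allowed, imitation learning bounds either compound with the horizon or use data gathered on the full task \citep{ross2011}.
Our criterion allows errors and uses data from one bounded region.

The closest mathematical work concerns random walks in random environments.
\citet{sznitman2002} and \citet{berger2014} give conditions on a finite box that imply ballistic motion in dimensions $d\ge2$, and \citet{guerra2020} show that these conditions make backtracking exponentially unlikely.
A recent preprint obtains positive speed from directional transience alone \citep{openai2026}.
The idea of a finite-size criterion comes from this literature, as does the use of fractional moments.
These results concern memoryless walks in translation-invariant environments where every move has probability bounded below, and the finite-box results are proved by induction over scales.
Walks with finitely many internal states have been studied in one dimension \citep{bolthausen2000}, and a particular reversible walk has been studied in random mazes \citep{fribergh2014}.
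Lemma~\ref{lem:forest} needs no induction over scales and covers arbitrary finite memory, goal-dependent feedback, and walls in one argument.

Our proof starts from the classical forest formula for Markov chains \citep{chaiken1982,pitman2018}, and its removal of cycles resembles the cycle popping of \citet{wilson1996}.
We count faulty blocks along a tour as in the theory of greedy lattice animals \citep{cox1993}.
The detours used for mazes follow \citet{antal1996}.

\subsection{Limitations and future directions}

Our constants, including $\beta$, are far from practical, and we do not claim that the powers of $T$ and $K$ in \eqref{eq:intro} are optimal.
The polynomial time bounds can have large degree.
The criterion is sufficient but not necessary for a given agent: it asks for progress towards the goal within a round, and it does not assert that every world admits an agent that meets it.
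We also assume that the agent cannot alter the terrain.
An agent that writes on the ground has memory that $k$ does not count, and a corresponding theory for such agents would be of interest.

\section{Conclusion}

In a randomly generated world where recovery is possible, short trials near the goal can establish that an agent succeeds from every distance.
The accuracy that these trials must show does not depend on the test scale.
It is inversely proportional to the number of abstract states, and this dependence cannot be improved.

\appendix
\section{Lemmas and proofs}

\subsection{Properties of blocks}
\label{app:blocks}

The \emph{footprint} $F_y$ is the set of sites within $L_\infty$ distance $2T$ of $B_y$.
A round that starts in $B_y$ depends only on the tiles in $F_y$.
We have $b\le T$ and $T/b\le4d/v$, and at most $\Delta$ blocks are near a given block, counting the block itself.

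\begin{lemma}
\label{lem:blocks}
\begin{enumerate}
\item[(a)] A round changes the block index by at most $5d^2/v$ in $L_1$ norm.
\item[(b)] Blocks that are not near each other have disjoint footprints.
\item[(c)] A passing round ends at the goal or in a block of strictly lower level.
\item[(d)] For every local cost $g$ and block $y$, $\ \E\sum_{x\in B_y}\sum_q g_\omega(x,q)\le k(5T)^d\,\E_\train[g]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each coordinate of the index changes by at most $\lceil T/b\rceil\le5d/v$.

(b) If $F_y$ meets $F_{y'}$, then $|y_i-y'_i|\le4T/b+1\le17d/v$ for every $i$.

(c) For $x\in B_y$, the numbers $|x|$ and $b|y|$ differ by at most $d(b-1)<vT/4$.
A decrease of $vT$ in $|x|$ therefore forces a decrease in $|y|$.

(d) Each side of $B_y$ is an interval of $b\le T$ integers.
If it meets $[-T,T]$, it lies in $[-2T,2T]$.
Otherwise it can be translated into $[T+1,2T]$ or $[-2T,-T-1]$ without changing its clipped values.
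Since the tiles are independent and identically distributed, this does not change the expected sum.
The translated block lies in the training box, which has at most $(5T)^d$ sites.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:forest}}
\label{app:forest}

We use the following form of the matrix-tree theorem \citep{chaiken1982,pitman2018}.
Let $P$ be a Markov chain on a finite set $\mathcal D\cup\{\partial\}$ that is absorbed in $\partial$ from every state.
Let each $D\in\mathcal D$ independently draw an arrow to a state sampled from $P(D,\cdot)$, and count loops as cycles.
Then the expected number of visits to $D_1$ from $D_0$, including time zero, is
\begin{equation}
\frac{\Pr(\text{the arrows from $\mathcal D\setminus\{D_1\}$ contain no cycle and lead from $D_0$ to $D_1$})}{\Pr(\text{the arrows from $\mathcal D$ contain no cycle})}.
\label{eq:tree}
\end{equation}

\begin{proof}
Cut the episode into successive stages, and let $D_0$ be the cell containing $z$.
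A round that starts in $y$ belongs to a stage from a cell $D_1$ that has a block near $y$.
Such a stage has at most $t(D_1)$ rounds, where $t(D_1)=1$ for a sound cell and $t(D_1)=K|D_1|$ for a faulty one.
We bound $t(D_1)$ times the expected number of stages from $D_1$, and then sum over $D_1$.

\emph{Step 1: Reduction to a Markov chain.}
Let $\mathcal D$ be a finite set of cells that contain accessible sites, including $D_0$ and $D_1$.
Send the process to $\partial$ when a stage ends at the goal or outside $\mathcal D$.
By monotone convergence, it suffices to prove a bound that does not depend on $\mathcal D$.

Before each stage, let an adversary choose the abstract state and the accessible site within the current cell, so as to maximize the expected number of stages from $D_1$.
This is a finite Markov decision process.
Call a transition \emph{forward} if it leads to $\partial$ or to a cell of lower level, and \emph{backward} otherwise.
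A descending stage gives a forward transition, and $|\mathcal D|$ consecutive forward transitions reach $\partial$.
Hence every policy is absorbed, and a stationary deterministic policy is optimal \citep{bertsekas1991}.
Its value satisfies the Bellman inequality for every choice of site and abstract state.
By induction on the number of stages, this value therefore bounds the expected count for the actual agent.
Let $P$ be the chain of the optimal policy.

Let $\xi_D<1$ be the probability of a backward transition from $D$, and put $\rho_D=\xi_D/(1-\xi_D)$.
By Definition~\ref{def:escape},
\begin{equation}
\rho_D\le\begin{cases}2\beta,& D\text{ sound},\\ e^{K|D|},& D\text{ faulty},\end{cases}
\qquad
\frac{t(D)}{1-\xi_D}\le\begin{cases}2,& D\text{ sound},\\ e^{2K|D|},& D\text{ faulty}.\end{cases}
\label{eq:odds}
\end{equation}

\emph{Step 2: Repairing a forest.}
Generate the arrows in \eqref{eq:tree} as follows.
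Each cell draws a forward and a backward candidate from the corresponding conditional laws, taking a loop as its backward candidate if $\xi_D=0$.
It then uses the backward candidate with probability $\xi_D$.
Condition on all candidates.
A configuration is now the set $A$ of cells that use their backward candidate, and its probability is
\[
w(A)=\prod_{D\in\mathcal D}(1-\xi_D)\prod_{D\in A}\rho_D .
\]
Call $A$ \emph{admissible} if $D_1\notin A$ and the event in the numerator of \eqref{eq:tree} occurs.
That event does not involve the arrow from $D_1$, so its conditional probability is $(1-\xi_{D_1})^{-1}\sum_{A\text{ admissible}}w(A)$.

Given an admissible $A$, first switch every backward arrow on the path from $D_0$ to $D_1$ to its forward candidate.
Then, while a cycle exists, choose one by a fixed rule and switch all its backward arrows.
Every cycle has a backward arrow, because forward arrows lower the level.
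The procedure therefore ends with an acyclic configuration $A'=A\setminus R$, where $R$ is the set of switched cells and $D_1\notin R$.
The pair $(A',R)$ determines $A$, and $w(A)=w(A')\prod_{D\in R}\rho_D$.

Let $\mathcal R(D_1)$ be the family of all sets $R$ that can arise in this way, for any $\mathcal D$ and any candidates.
Summing over $A$ and then averaging over the candidates shows that the ratio \eqref{eq:tree} is at most
\begin{equation}
\frac1{1-\xi_{D_1}}\sum_{R\in\mathcal R(D_1),\,R\subseteq\mathcal D}\ \prod_{D\in R}\rho_D .
\label{eq:repair}
\end{equation}

\emph{Step 3: The size of a repair.}
Fix a repair that produces $R$.
Let $U$ consist of $y$ and all blocks of $D_1$, of the cells on the path, and of the cells on the chosen cycles.
Each chosen cycle contains $D_1$ or a previously switched cell, since otherwise it would contradict admissibility.
Cells are connected, and the two cells at the ends of an arrow contain blocks that are near each other.
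Thus $U$ is connected and contains both $z$ and $y$.
In particular, $|U|\ge1+|y-z|/r$.

A block that is near a block of $D$ has level at most $h(D)+r|D|$.
Hence a backward arrow from $D$ raises the level by at most $r|D|$, while a forward arrow between cells lowers it by at least one.
On a cycle, the number of forward arrows is therefore at most $r\sum|D|$, summed over the cells switched on that cycle.
The same bound holds on the path with an extra term $r|D_1|$, because
\[
h(D_0)\le|z|\le|y|\le h(D_1)+r|D_1|.
\]
Each cell of $R$ is switched once.
Consequently, the number of cells used to form $U$ is at most $(r+1)\big(|D_1|+\sum_{D\in R}|D|\big)$.

Let $i$ be the number of sound cells in $R$, and let $j=j(U)$.
Then $|D_1|+\sum_{D\in R}|D|\le1+i+j$.
Since sound cells are single blocks,
\[
|U|\le(r+1)(1+i+j)+j+1\le(r+2)(1+i+j).
\]
Combining this with \eqref{eq:odds} and $(2\beta)^{1/(r+2)}=(16\Delta^2)^{-1}$ gives
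\[
\frac{t(D_1)}{1-\xi_{D_1}}\prod_{D\in R}\rho_D
\le2e^{2Kj}(2\beta)^{i}
\le\beta^{-1}\lambda^{j}(16\Delta^2)^{-|U|}
\le\beta^{-1}W_z\,(8\Delta^2)^{-|U|}.
\]

\emph{Step 4: Summation.}
Assign one such set $U$ to each pair $(D_1,R)$.
A connected set of $n$ blocks containing $z$ is determined by a depth-first tour of a spanning tree, so there are at most $\Delta^{2n}$ of them.
Each is assigned to at most $n2^n\le4^n$ pairs, since $D_1$ and the members of $R$ are cells contained in $U$.
By \eqref{eq:repair}, the expected number of rounds that start in $y$ is at most
\[
\beta^{-1}W_z\sum_{n\ge1+|y-z|/r}\Delta^{2n}4^n(8\Delta^2)^{-n}\le\beta^{-1}W_z\,2^{-|y-z|/r}.\qedhere
\]
\end{proof}

\subsection{Trap strengths along the agent's path}

In this subsection, assume that the tiles in $F_y$ determine whether $y$ is faulty, and that each block is faulty with probability at most $p$.
Fix $s\in(0,1]$ and set
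\[
\Lambda=\lambda^{s\Delta},\qquad Z=\sum_{y\in\Z^d}2^{-s|y|/(2r)},\qquad u=p\Lambda Z.
\]
Since $1-2^{-x}\ge x/2$ on $[0,1]$,
\begin{equation}
\Lambda\le(2\beta)^{-\Delta}e^{2\Delta sK},\qquad Z\le(8r/s)^d.
\label{eq:LZ}
\end{equation}
A \emph{chain} from $y$ is a sequence $\sigma=(y_0,\dots,y_m)$ with $y_0=y$ in which no two entries are near each other.
Put $\len(\sigma)=\sum_{i=1}^m|y_i-y_{i-1}|$ and
\[
\Psi_y=\sum_{m\ge1}\ \sum_{\sigma}\Lambda^m\,2^{-s\len(\sigma)/(2r)}\,\ind{y_1,\dots,y_m\text{ are faulty}},
\]
where the inner sum is over chains from $y$ with $m+1$ entries.
For a fixed start, let $V_n$ be the set of blocks in which one of the first $n$ rounds starts.

\begin{lemma}
\label{lem:chains}
For every block $y$, $W_y^s\le\Lambda(1+\Psi_y)$.
Suppose that $u\le1/4$.
Then $\E[W_y^s]\le2\Lambda$.
Moreover, if each $Y_y\ge0$ is a function of the tiles in $F_y$ with $\E[Y_y]\le\mu$, then
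\begin{equation}
\E\sum_{y\in V_n}Y_y\le\Delta\mu\,\E|V_n|,\qquad
\E\sum_{y\in V_n}Y_y\Psi_y\le4u\Delta\mu\,\E|V_n|.
\label{eq:decouple}
\end{equation}
\end{lemma}

\begin{proof}
Let $U\ni y$ be finite and connected.
Choose a maximal set of faulty blocks $y_1,\dots,y_m\in U$ such that no two of $y,y_1,\dots,y_m$ are near each other.
By maximality, $j(U)\le\Delta(m+1)$.
Order these blocks by their first appearance in a depth-first tour of a spanning tree of $U$ rooted at $y$.
The resulting chain has $\len(\sigma)\le2r|U|$.
Thus $(\lambda^{j(U)}2^{-|U|})^s\le\Lambda^{m+1}2^{-s\len(\sigma)/(2r)}$, which proves the first claim.

The footprints of a chain are disjoint by Lemma~\ref{lem:blocks}(b).
Summing over the increments of the chain gives $\E[\Psi_y]\le\sum_{m\ge1}u^m\le1$.

For a chain $\sigma$ with $m\ge0$, let $H_\sigma$ be the event that $V_n$ contains a block near some $y_i$.
Before the first round that starts in such a block, no round depends on a tile in $F_{y_0}\cup\dots\cup F_{y_m}$.
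Hence $H_\sigma$ is independent of these tiles.
It also contains the event $\{y_0\in V_n\}$, so
\[
\E\big[Y_{y_0}\,\ind{y_0\in V_n}\,\ind{y_1,\dots,y_m\text{ are faulty}}\big]\le\mu\,p^m\Pr(H_\sigma).
\]
A given block is near an entry of at most $(m+1)\Delta$ translates of $\sigma$.
The sum of $\Pr(H_\sigma)$ over all translates is therefore at most $(m+1)\Delta\,\E|V_n|$.
The case $m=0$ gives the first inequality in \eqref{eq:decouple}.
Summing over increments for $m\ge1$ gives the second, because $\sum_{m\ge1}(m+1)u^m\le4u$ when $u\le1/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and its corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let all non-goal sites be accessible.
By Assumption~\ref{asm:recover} and Lemma~\ref{lem:blocks}(a,c), single blocks and single rounds form an escape structure.
Lemma~\ref{lem:blocks}(d), applied to $\ind{f>\beta}$, allows us to take $p=k(5T)^d\delta\le5^dM^{-2}$.
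Put $\Gamma=\Lambda Z/\beta$.
By \eqref{eq:LZ}, a sufficiently large $C(d,v)$ ensures that
\begin{equation}
8u\Delta\Gamma=8p\Delta\Lambda^2Z^2/\beta\le1.
\label{eq:small}
\end{equation}
In particular, $u\le1/4$.

\emph{Number of blocks visited.}
Let $z_0$ be the start block.
Call a round a \emph{record} if it starts at a lower level than all earlier rounds, so that the first round is a record.
There are at most $|z_0|+1$ records, and they start in distinct blocks.
Every round starts at a level at least that of the most recent record.

Condition on the terrain and on the episode up to the start of a record in block $z$.
Apply Lemma~\ref{lem:forest} and the inequality $\min(1,x)\le x^s$.
The expected number of distinct blocks $y$ with $|y|\ge|z|$ in which this or a later round starts is at most
\[
\sum_y\big(\beta^{-1}W_z2^{-|y-z|/r}\big)^s\le\beta^{-1}W_z^sZ\le\Gamma(1+\Psi_z).
\]
Sum over the records among the first $n$ rounds, and use \eqref{eq:decouple} with $Y_y=1$:
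\[
\E|V_n|\le\Gamma\Big(|z_0|+1+\E\sum_{z\in V_n}\Psi_z\Big)\le\Gamma(|z_0|+1)+4u\Delta\Gamma\,\E|V_n|.
\]
Because $|V_n|\le n$, we may rearrange using \eqref{eq:small}.
For $V=\bigcup_nV_n$, this gives $\E|V|\le2\Gamma(|z_0|+1)$.

\emph{Cost incurred in each block.}
Let $N_y$ be the number of rounds that start in $y$.
Put $Y_y=\max_{x\in B_y,\,q}g_\omega(x,q)^s$, and suppose that $\E[Y_y]\le\mu$ for all $y$.
Apply Lemma~\ref{lem:forest} at the first round that starts in $y$.
By Jensen's inequality,
\[
\E[N_y^s\mid\omega]\le\Pr(y\in V\mid\omega)\,\beta^{-1}W_y^s.
\]
Subadditivity of $x\mapsto x^s$ and Lemma~\ref{lem:chains}, with $n\to\infty$, now give
\[
\E\Big[\Big(\sum_tg_\omega(X_t,Q_t)\Big)^s\Big]
\le\E\sum_yY_yN_y^s
\le\frac\Lambda\beta\,\E\sum_{y\in V}Y_y(1+\Psi_y)
\le\frac{4\Delta\Lambda^2Z}{\beta^2}\,\mu\,(|z_0|+1).
\]
We have $|z_0|\le4dL/(vT)+d$.
By \eqref{eq:LZ}, the last expression is at most $M\mu(1+L/T)/5^d$ when $C$ is large enough.
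Taking $g=1$ and $\mu=1$ proves \eqref{eq:time}.
In general, Lemma~\ref{lem:blocks}(d) allows $\mu=k(5T)^d\,\E_\train[g^s]$, which proves \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:speed}]
Let $N$ be the number of rounds and $N'$ the number that fail.
The preceding proof shows that $\E[N]<\infty$.
Each passing round except the last reduces the distance by at least $vT$, and each failed round increases it by at most $T$.
Hence $vT(N-N'-1)\le L+TN'$, and so $vN\le1+L/T+2N'$.
By \eqref{eq:cost},
\[
\E[N']=\E\sum_tf_\omega(X_t,Q_t)\le\eta\,\E[N]+MkT^d\,\E_\train[(f-\eta)_+]\,(1+L/T).
\]
Rearranging and using $\tau\le TN$ proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
By the Chernoff bound, an agent with $\ell>\ell_*$ fails at most $n\ell_*/2$ trials with probability at most $e^{-n\ell_*/8}$.
Take a union bound over $\Pi$ and use $\delta\le\ell/\beta$.
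\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:suffix}]
Compare the probabilities of one sequence of actions, moves, and observations when starting from $(x,q)$ and from $(x,\emptyset)$.
The factors contributed by the world agree.
The factors contributed by the policy agree after the first $m$ steps, and each earlier ratio is at most $1/\kappa$.
Thus $f_\omega(x,q)\le\kappa^{-m}f_\omega(x,\emptyset)$.
Markov's inequality and the translation argument of Lemma~\ref{lem:blocks}(d) show that a block is faulty with probability at most $(5T)^d\ell_\emptyset/(\beta\kappa^m)\le5^dM^{-2}$.
The proof of \eqref{eq:time} used \eqref{eq:threshold} only through this bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:maze}}

Say that two blocks \emph{touch} if their indices are at $L_\infty$ distance one.
We use two published results.
\begin{enumerate}
\item[(P)] Consider supercritical bond percolation on $\Z^d$ with $d\ge2$, and fix $\alpha>0$.
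Except with probability exponentially small in $n$, the open subgraph of a cube of side $n$ has a component that meets every subcube of side at least $\alpha n$ and contains every open path in the cube of diameter at least $\alpha n$ \citep{pisztora1996,penrose1996,antal1996}.
\item[(B)] Let $D\subset\Z^d$ be finite and connected under touching, and let $O$ be a nearest-neighbour component of $\Z^d\setminus D$.
The points of $O$ that touch $D$ form a set that is connected under touching \citep{timar2013}.
\end{enumerate}

\begin{proof}
Call a block $y$ \emph{clear} if $B_y$ contains a free site and any two free sites in $B_y$ and the blocks touching it are joined by an open path inside $F_y$.
This event is determined by the tiles in $F_y$.
It is implied by the event in (P) for the cube $F_y$ with $\alpha=v/(20d)$.
Indeed, $F_y$ has side at most $5T$, so the component in (P) meets both $B_y$ and a corner subcube of side $b$.
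Its sites in $B_y$ are therefore free.
The path witnessing that a site of $B_y$ or of a touching block is free can be taken inside $F_y$, so it belongs to the same component.

Declare $y$ faulty if it is not clear or if $\bar f_\omega(x,q)>\beta$ for some $x\in B_y$ and some $q$.
Then we may take $p=k(5T)^d\bar\delta+C'e^{-c'T}$, where $C',c'>0$ depend on $(d,v,\varrho)$.
Set $s=1/K$.
By \eqref{eq:LZ}, $\Lambda=O(1)$ and $Z=O(K^d)$, and $K$ is polynomial in $T$.
Thus $u\le1/4$ for a suitable $c$ and all $T\ge T_0$.
Lemma~\ref{lem:chains} gives $\E[W_y^s]\le2\Lambda$.
Since $\lambda>2$, it follows that almost surely every connected set of faulty blocks is finite.

\emph{The escape structure.}
Fix such a terrain in which the goal's cluster is infinite, and let the other sites of that cluster be accessible.
These sites and the goal are free, so $\bar f=f$ at accessible sites.
Sound blocks therefore satisfy Definition~\ref{def:escape}.
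Let the faulty cells be the components of the faulty blocks under touching.

Fix a faulty cell $D$.
Let $\partial D$ be the set of blocks outside $D$ that touch it, and let $S$ be the union of the footprints of $D\cup\partial D$.
Then $|S|\le(15T)^d|D|$, and all blocks of $\partial D$ are clear.
By (B), for each nearest-neighbour component $O$ of the complement of $D$, any two free sites in the blocks of $O\cap\partial D$ are joined by an open path inside $S$.

Let $x$ be an accessible site in $D$, and take an open path from $x$ to the goal.
Each excursion that leaves $D$ and returns stays in one component $O$.
Its first and last sites are free and lie in blocks of $O\cap\partial D$, so it can be replaced by a path inside $S$.
If the goal lies in $D$, this yields a path to the goal inside $S$.

Otherwise $h(D)\ge1$, and a lowest block of $D$ has a nearest neighbour $y'\in\partial D$ of level $h(D)-1$.
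The blocks of level less than $h(D)$ avoid $D$ and form a nearest-neighbour connected set.
Hence $y'$ and the goal's block lie in the same component $O$.
The part of the original path after its last exit from $D$ starts at a free site in a block of $O\cap\partial D$.
Replace that part by a path inside $S$ to a free site of $B_{y'}$.

In both cases, after erasing loops, an open path of length at most $|S|$ leads inside $S$ from $x$ to the goal or to a block of level less than $h(D)$.
Following it and then waiting until the round ends takes at most $|S|+T\le(16T)^d|D|$ steps.
This has probability at least $e^{-K|D|}$.

End the stage when a round ends at the goal, below level $h(D)$, or outside $S$, or else after $(16T)^d|D|\le K|D|$ rounds.
On the event just described, the stage descends.
Blocks that meet $S$ are within distance $d(1+\lceil2T/b\rceil)\le10d^2/v$ of $D$.
By Lemma~\ref{lem:blocks}(a), every round of the stage starts and ends within distance $15d^2/v\le r$ of $D$.
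This verifies Definition~\ref{def:escape}.

\emph{The time bound.}
Let $z$ be the start block and $N_y$ the number of rounds that start in $y$.
On $\mathcal E$, Lemma~\ref{lem:forest} bounds $\E[N_y\mid\omega]$ by $\beta^{-1}W_z2^{-|y-z|/r}$ when $|y|\ge|z|$.
Applied at the first visit to $y$, it gives the bound $\beta^{-1}W_y$ for all other blocks.
By subadditivity and Jensen's inequality,
\[
\E[(\tau/T)^s;\mathcal E]\le\sum_y\E[N_y^s;\mathcal E]\le\frac{2\Lambda}{\beta}\big((2|z|+1)^d+Z\big)\le C(K+L/T)^d.
\]
If the start and the goal instead share a finite cluster, arrival is almost sure because every open edge at the agent's position is crossed with probability at least $\kappa$.
\end{proof}

\subsection{Proofs of the lower bounds}
\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Each tile has one of $k-4d$ colours, chosen uniformly.
The actions are the unit moves $w_1,\dots,w_{2d}$.
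An observation gives the warm--cold signal and the colours of the tiles just left and just entered.

The agent has $4d$ \emph{homing} states, $(i,\mathrm{probe})$ and $(i,\mathrm{undo})$ with $i$ taken modulo $2d$, and one \emph{key} state for each colour.
Its initial state is $(1,\mathrm{probe})$.
The intended action is $w_i$ in $(i,\mathrm{probe})$, is $-w_i$ in $(i,\mathrm{undo})$, and is $(1,0,\dots,0)$ in every key state.
With probability $\varepsilon$, the agent \emph{deviates} to a uniformly chosen different action.
It updates its state as follows.
\begin{itemize}
\item Without a deviation, $(i,\mathrm{probe})$ is kept after a warm step and becomes $(i,\mathrm{undo})$ after a cold step, and $(i,\mathrm{undo})$ becomes $(i+1,\mathrm{probe})$.
\item After a deviation, a homing state becomes the key for the colour just entered.
\item A key that matches the colour just left becomes the key for the colour just entered. Any other key becomes $(1,\mathrm{probe})$.
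\end{itemize}
Every move has probability at least $\varepsilon/(2d)$.
Following a shortest path passes a round, which proves the first claim.

Without deviations, probing and undoing direction $w_i$ costs one cold step, replaces $x\cdot w_i$ by $\max(x\cdot w_i,0)$, and leaves the other coordinates unchanged.
One cycle through all directions therefore reaches the goal.
Starting in an undo state or a mismatched key adds at most one cold step.
A round with at most $2d+1$ cold steps passes, since $T-2(2d+1)\ge vT$.
Hence $f_\omega(x,q)\le T\varepsilon\le\beta$ unless $q$ is the key for $\omega_x$.
That exception has training probability $1/k$, which proves the second claim.

Now start at $(L,0,\dots,0)$ in the initial state.
Except with probability $(1-\varepsilon)^{\lfloor L/2\rfloor}$, a deviation occurs within $\lfloor L/2\rfloor$ steps.
Immediately afterwards, $x_1\ge L/2$ and the agent holds the matching key, and its key matches at all later times.
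From then on, $x_1$ increases with probability $1-\varepsilon$ at each step.
Thus $(\varepsilon/(1-\varepsilon))^{x_1}$ is a supermartingale, and $x_1$ reaches zero with probability at most $(\varepsilon/(1-\varepsilon))^{L/2}$.
Since $\varepsilon\le1/4$, this is at most $(1-\varepsilon)^{\lfloor L/2\rfloor}$.
\end{proof}

Two variants give the further claims of Section~\ref{sec:sharp}.
First, alter the agent so that every deviation and every key state lead to $(1,\mathrm{probe})$.
The altered agent has $\delta=0$ and succeeds at all scales.
For large $k$ and $\varepsilon=k^{-2}$, trials of the two agents can be coupled to agree with probability at least $1-2/k$.
Telling them apart with constant advantage therefore takes $\Omega(k)$ trials.
Here $K=O(\log k)$, so Corollary~\ref{cor:learn} with $s=1/K$ and a single agent is optimal up to logarithmic factors.

Second, in a world with $n$ colours, pair the homing states of the altered agent with the colour most recently entered.
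Then $k=4dn$ and $\delta=0$.
The local cost that indicates whether the stored colour matches the current tile has training mean $4d/k$, yet it equals one in every test round after the first.
Hence the factor $k$ in \eqref{eq:cost} cannot be reduced in order when $s=1$.

\begin{proof}[Proof of Proposition~\ref{prop:K}]
Let a tile be windy with probability $\alpha=2e^{-sK}$.
The agent moves towards the goal with probability $e^{-K}$ on windy tiles and $1-\beta$ on other tiles, and it moves away otherwise.
Then $\delta\le\alpha$ and Assumption~\ref{asm:recover} holds.

Put $\rho=e^K-1$, and condition on the tiles $1,\dots,m$ being windy.
By the gambler's ruin formula, the agent moves from $1$ to $m+1$ before reaching the goal with probability at least $1-1/\rho\ge1/2$.
Each later attempt from $m$ reaches the goal before returning to $m+1$ with probability at most $\rho^{-m}$.
A union bound over attempts gives $\Pr(\tau\ge\rho^m/2)\ge\alpha^m/4$.
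Therefore $\E[\tau^s]\ge(\alpha\rho^s)^m/8$ for every $m$.
Since $\rho>e^K/2$, we have $\alpha\rho^s>1$, and the claim follows.
\end{proof}

\end{document}
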